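# Optimal Investment to Minimize the Probability of Drawdown When the Fund Reports at Discrete Dates

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fund trades continuously in a Black-Scholes market and reports its value every $\Delta$ years. Its manager minimizes the probability that a reported value falls to a fixed proportion of the highest reported value. The fund must stay non-negative, and its leverage is capped at a level $K\le\infty$ that admits the strategy that is optimal under continuous monitoring. The payout is a non-decreasing, locally Lipschitz function of the fund's value, with a finite safe level above the current maximum. We determine the limit of the minimum probability as $\Delta\to0$, for every limiting value of $K\sqrt\Delta$. The continuously monitored problem gives the correct limit if and only if $K\sqrt\Delta\to0$. When $K\sqrt\Delta\to\infty$, the limit is strictly smaller and has a closed form. In between, it is characterized by an optimal stopping inequality, and it has a closed form under an explicit monotonicity condition. With no cap and a non-increasing ratio of payout to value, we also find the exact first correction, which has order $\sqrt{\Delta\log(1/\Delta)}$.

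## 1. Introduction

The drawdown of a fund is usually computed from the values that it reports, such as its month-end values, while its manager trades between reports. The literature on minimizing the probability of drawdown assumes instead that the fund is watched at every instant. We ask whether that model is the limit of frequent reporting and, when it is not, what replaces it.

The problem descends from the goal-seeking problems of Dubins and Savage (1965). Pestien and Sudderth (1985) show that a controlled diffusion is most likely to reach a goal before ruin when its ratio of drift to variance is maximized. Bäuerle and Bayraktar (2014) prove that this *ratio rule* also minimizes the probability of drawdown when the control set does not depend on the state. Angoshtari, Bayraktar, and Young (2016a), our starting point, prove the same for a Black-Scholes fund with a general payout, and they compute the minimum probability. Chen et al. (2015) and Angoshtari et al. (2016b) add mortality, and Sekine and Wunsch (2026) minimize the time spent in drawdown. All of these papers monitor continuously.

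We keep the model of Angoshtari et al. (2016a), with a finite safe level and a locally Lipschitz payout, and we observe the fund only at multiples of $\Delta$. Let $\sigma$ be the volatility of the risky asset, and let $K$ be a leverage cap large enough to admit the ratio rule. Theorem 3.5 shows that the limit as $\Delta\to0$ depends on the cap only through
$$T=\lim\sigma^2K^2\Delta\in[0,\infty],$$
and that it is strictly decreasing in $T$. The known formula is the case $T=0$. A manager with no leverage constraint, as in the original model, is in the case $T=\infty$. The difference can be large: in Example 3.1 the probability is $0.92$ when $T=0$ and $0.35$ when $T=\infty$.

Both boundary conditions of the continuous problem change when $T>0$. At the floor, the manager makes a bet that usually earns a little and occasionally loses a great deal. The absorbing floor becomes an elastic one, with an explicit coefficient. At the maximum, the manager can make the opposite bet and skip over intermediate high-water marks. The boundary condition there becomes nonlocal, and we determine exactly when this second opportunity has value.

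For uncontrolled diffusions, discrete monitoring shifts a barrier by an amount of order $\sqrt\Delta$ (Siegmund, 1979; Broadie et al., 1997; Gobet and Menozzi, 2010). Here the effect need not vanish at all. Theorem 4.1 gives the correction to the new limit when there is no cap and the ratio of payout to value is non-increasing. That correction contains an additional logarithm.

The idea that reported performance can be improved by selling tail risk is due to earlier authors, including Lo (2001), Goetzmann et al. (2007), and Foster and Young (2010). We compute the best that can be achieved against a drawdown test, and the leverage that it requires. Among discrete models of drawdown control, Dudziak and Schmidli (2025) study proportional reinsurance under random inspections, and Hsieh (2026) studies a hard drawdown limit with discrete trading. We know of no earlier treatment of the limit considered here. Our convergence proof follows the general pattern of Barles and Souganidis (1991), and it uses the smoothing device of Krylov (2000).

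Section 2 states the problem and recalls its continuously monitored version. Section 3 proves a verification lemma and identifies the limit. Section 4 finds the first correction for an unconstrained manager.

## 2. Problem statement and preliminary results

The riskless rate is $r>0$. The risky asset is a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$, driven by a Brownian motion $B$. Put $\theta=(\mu-r)/\sigma$ and $\delta=\theta^2/2$. The fund holds the amount $\pi_t$ in the risky asset and pays out at the rate $c(W_t)$, so its value follows
$$dW_t=\big[(\mu-r)\pi_t-b(W_t)\big]dt+\sigma\pi_t\,dB_t,\qquad b(w):=c(w)-rw. \tag{2.1}$$
If $W$ reaches $0$, it stays there. To *hold cash* means to take $\pi=0$.

**Assumption 2.1.** The function $c$ is non-negative, non-decreasing, and locally Lipschitz on $[0,\infty)$. There is a *safe level* $w_s\in(0,\infty)$ such that $b>0$ on $(0,w_s)$ and $b<0$ on $(w_s,\infty)$.

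Fix $K\in(0,\infty]$. A strategy is *admissible* if it is progressively measurable, almost surely locally square integrable, and satisfies $|\pi_t|\le KW_t$. There is no bound when $K=\infty$. We allow an initial randomization independent of $B$; conditioning on it shows that this does not change the infimum below.

Fix $\alpha\in(0,1)$. Given $W_0=w$ and a past maximum $m$, let $M_n=\max(m,W_\Delta,\dots,W_{n\Delta})$, and define
$$\phi^{\Delta,K}(w,m)=\inf_\pi\mathbf P\big(W_{n\Delta}\le\alpha M_n\text{ for some }n\ge1\big). \tag{2.2}$$
We call the complementary event *survival*. Unless we say otherwise, $0<\alpha m<w\le m<w_s$. A fund that reaches $w_s$ from such a state before drawdown survives by holding cash.

The ratio rule is the feedback strategy
$$\pi^*(w)=\frac{2b(w)}{\mu-r}.$$
We always assume that $K\ge\max_{[\alpha m,w_s]}\pi^*(y)/y$. Let $s$ be an increasing concave function on $(0,w_s)$ with $s''/s'=-\delta/b$.

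**Lemma 2.1.** *Under any admissible strategy, $W$ almost surely leaves each compact subinterval of $(0,w_s)$. Stopped at the exit time, $s(W)$ is a bounded supermartingale, and it is a martingale under the ratio rule.*

*Proof.* By Itô's formula, the drift of $s(W)$ is
$$-\frac{s'(W)(\mu-r)^2}{4b(W)}\,\big(\pi-\pi^*(W)\big)^2 .$$
A bounded continuous supermartingale has a finite compensator and finite quadratic variation. Hence $\int(\pi-\pi^*)^2dt$ and $\int\pi^2dt$ are finite up to the exit time. Since $\pi^*$ is bounded away from zero on the interval, that time is finite. $\square$

For a parameter $\gamma\ge0$, define
$$g(w,m)=\frac{s(w)-s(\alpha m)}{s'(\alpha m)},\qquad G_\gamma(w,m)=g(w,m)+\gamma\alpha m,$$
$$\kappa_\gamma(m)=\frac{g_w(m,m)}{G_\gamma(m,m)},\qquad \psi_\gamma(m)=m-\frac1{\kappa_\gamma(m)}.$$
The function $\kappa_\gamma$ is positive and $C^1$ on $(0,w_s)$, and it is bounded near $w_s$. Next, set
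$$v_\gamma^-(m)=\exp\Big(-\int_m^{w_s}\kappa_\gamma(x)\,dx\Big),\qquad v_\gamma^+(m)=\exp\Big(-\int_m^{w_s}\frac{dx}{x-\min_{[m,x]}\psi_\gamma}\Big), \tag{2.3}$$
with both functions equal to $1$ on $[w_s,\infty)$. Then $v_\gamma^-\le v_\gamma^+$, with equality at $m$ if $\psi_\gamma$ is non-increasing on $[m,w_s)$. Finally, put
$$u_\gamma(w,m)=v_\gamma^-(m)\,\frac{G_\gamma(w,m)}{G_\gamma(m,m)}. \tag{2.4}$$

The following is Theorem 3.1 of Angoshtari et al. (2016a), written in the exponential form of Lehoczky (1977).

**Proposition 2.2.** *Under continuous monitoring, the minimum probability of drawdown is $\phi=1-u_0$, and the ratio rule attains it.*

For later use, differentiation gives $\psi_\gamma'=-A_\gamma/\kappa_\gamma$ and $(v_\gamma^-)''=-A_\gamma\,(v_\gamma^-)'$, in which
$$A_\gamma(m)=\frac{\delta}{b(m)}-\frac{\alpha(1-\gamma)+\gamma\alpha^2m\,\delta/b(\alpha m)}{G_\gamma(m,m)}. \tag{2.5}$$
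If $c(w)/w$ is non-increasing, then $b(\alpha m)\ge\alpha b(m)$. In that case,
$$A_\gamma(m)\ge\frac{\delta}{b(m)}\,\frac{g(m,m)}{G_\gamma(m,m)}>0\qquad\text{for }\gamma\ge1. \tag{2.6}$$

## 3. Minimum probability of drawdown as the reporting interval tends to zero

Over a short time, a highly leveraged fund resembles the martingale $X_u=X_0e^{\beta_u-u/2}$, in which $\beta$ is a Brownian motion. We need two facts about $X$.

First, let $p_\varepsilon(T)$ be the probability that $X$, started at $e^{-\varepsilon}$, reaches $1$ by time $T$. With $\Phi$ the standard normal distribution function,
$$p_\varepsilon(T)=\Phi\Big(\frac{-\varepsilon-T/2}{\sqrt T}\Big)+e^{-\varepsilon}\Phi\Big(\frac{-\varepsilon+T/2}{\sqrt T}\Big)=1-\frac{\varepsilon}{\gamma(T)}+O(\varepsilon^2), \tag{3.1}$$
in which
$$\gamma(T)=\Big[\Phi\big(\sqrt T/2\big)+\frac2{\sqrt T}\,\Phi'\big(\sqrt T/2\big)\Big]^{-1}. \tag{3.2}$$
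The function $\gamma(T)$ increases continuously and strictly from $\gamma(0)=0$ to $\gamma(\infty)=1$. We set $p_\varepsilon(\infty)=e^{-\varepsilon}$.

Second, let $R$ be the modulus of a three-dimensional Brownian motion started at the origin, with a drift of length $1/2$. It is a diffusion with generator $\frac12\partial_z^2+\frac12\coth(z/2)\partial_z$ (Rogers and Pitman, 1981). This is the Doob transform of $\log X$, killed at $0$, by the function $e^z-1$. Put $N_t=1/(e^{R_t}-1)$. If $X_0=e^\varepsilon$, then for bounded $F$ and a bounded stopping rule $\tau$,
$$\mathbf E\big[F(X_\tau);\ X>1\text{ on }[0,\tau]\big]=(e^\varepsilon-1)\,\mathbf E^\varepsilon\big[F(e^{R_\tau})N_\tau\big]. \tag{3.3}$$
Here $\mathbf E^\varepsilon$ refers to the diffusion started at $\varepsilon$; without a superscript, $R_0=0$. For $t>0$, the process $N$ is a positive supermartingale, and $\mathbf EN_t\le\mathbf E[1/R_t]\le t^{-1/2}$. Let $\tau_z$ be the time at which $R$ first reaches $z$.

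For $T\in(0,\infty]$, let $\mathcal T_T$ consist of the stopping times of $R$ that take values in some compact subinterval of $(0,T)$. Define
$$H_Tv(m)=\sup_{\tau\in\mathcal T_T}\mathbf E\Big[\big(v(me^{R_\tau})-v(m)\big)N_\tau\Big].$$
We call $v:[m_0,\infty)\to[0,1]$ a *$T$-supersolution* on $[m_0,\infty)$ if it is right-continuous, equals $1$ on $[w_s,\infty)$, and satisfies
$$H_Tv(m)\le m\,\kappa_{\gamma(T)}(m)\,v(m),\qquad m_0\le m<w_s. \tag{3.4}$$
We drop the subscript $\gamma(T)$ when no confusion can arise.

**Lemma 3.1.** *Let $T\in(0,\infty]$.*

*(a) Every $T$-supersolution satisfies $v(y)\le v(m)\exp\int_m^y\kappa$ for $m\le y\le w_s$. In particular, $v\ge v^-$.*

*(b) The function $v^+$ is a $T$-supersolution. If $T=\infty$, it is the smallest one.*

*(c) The function $v^-$ is a $T$-supersolution on $[m,\infty)$ if and only if $\psi$ is non-increasing on $[m,w_s)$.*

*Proof.* Fix $z>0$ and $T'<T$. Use $\tau=(\tau_z\wedge T')\vee t_0$ in (3.4), and let $t_0\downarrow0$. The supermartingale property gives $\mathbf E[N_{t_0};\tau_z<t_0]\to0$, so
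$$\frac{v(me^z)-v(m)}{e^z-1}\,\mathbf P(\tau_z\le T')\le m\kappa(m)v(m)+\mathbf E[N_{T'};\tau_z>T']. \tag{3.5}$$

(a) As $z\downarrow0$, the probability in (3.5) tends to $1$ and the last term tends to $0$. Neither depends on $m$. Iterate (3.5) along the points $me^{jz}$, with $z=n^{-1}\log(y/m)$, and let $n\to\infty$.

(b) For $m<y\le w_s$, the definition (2.3) gives
$$\frac{v^+(y)}{v^+(m)}\le\exp\int_m^y\frac{dx}{x-\psi(m)}=1+\kappa(m)(y-m).$$
The resulting bound on $v^+(y)$ also holds for $y>w_s$, and it implies (3.4).

Now let $T=\infty$, and let $v$ be any supersolution. Letting $T'\to\infty$ in (3.5) yields $v(y)\le v(m)[1+\kappa(m)(y-m)]$ for all $y>m$. Thus, for every chain $m=m_0<\dots<m_n=w_s$,
$$-\log v(m)\le\sum_{i<n}\int_{m_i}^{m_{i+1}}\frac{dx}{x-\psi(m_i)}.$$
Start from a fine partition of $[m,w_s]$. Keep its endpoints and those points at which $\psi$ is smaller than at all earlier partition points. As the mesh tends to zero, the sum tends to $-\log v^+(m)$.

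(c) If $\psi$ is non-increasing, then $v^-=v^+$ on $[m,\infty)$. Otherwise $\psi'(x)>0$ for some $x>m$, and $v^-$ is strictly convex near $x$ by (2.5). For some $z_0>0$ and all $z\in(0,z_0]$, we then have
$$\frac{v^-(xe^z)-v^-(x)}{e^z-1}>x\kappa(x)v^-(x).$$
The left side is bounded over all $z>0$. The rule $(\tau_{z_0}\wedge T')\vee t_0$ therefore violates (3.4) at $x$ when $t_0$ is small. $\square$

The next lemma is our verification result. It reduces an upper bound on survival to two estimates, each concerning at most one reporting period.

**Lemma 3.2.** *Fix $\Delta$, $K$, $\gamma>0$, and $\bar m\in(m,w_s)$. Let $v$ be positive and continuous on $[m,w_s]$, with $v\ge v_*>0$ on $[\bar m,w_s]$, and put*
$$U(y,x)=v(x)\,G_\gamma(y,x)/G_\gamma(x,x).$$
*Let $l$ and $h$ be continuous on $[m,\bar m]$, with $0<l(x)<\alpha x$, $x<h(x)<w_s$, and $U(l(x),x)\ge0$. Suppose there is $\zeta>0$ such that the following hold for every $x\in[m,\bar m]$ and every admissible strategy, conditionally on the past at any stopping time.*

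*(i) If $W$ starts at $l(x)$, then*
$$U(\alpha x,x)\,\mathbf P(W\text{ reaches }\alpha x\text{ by the next report})\le U(l(x),x)-\zeta .$$

*(ii) If $W$ starts at $h(x)$, and $\nu$ is the earlier of the next report and the exit time from $(x,w_s)$, then*
$$\mathbf E\,v(W_\nu)\le U(h(x),x)-\zeta .$$

*Then $1-\phi^{\Delta,K}(w,m)\le U(w,m)/v_*$.*

*Proof.* Fix a strategy. We track a level $x$, initially equal to $m$, that never exceeds the reported maximum. The *score* is $U(W,x)$.

While $W$ lies between $l(x)$ and $h(x)$, ignore all reports. By Lemma 2.1, this phase ends almost surely, and the score is a supermartingale during it.

If the phase ends at $l(x)$, wait until $W$ reaches $\alpha x$ or a report occurs. In the first case, begin a new phase. In the second case drawdown has occurred, and we stop with score $0$.

If the phase ends at $h(x)$, wait until $\nu$. If $W_\nu\ge\bar m$, stop with score $v(W_\nu)\ge v_*$. Otherwise, replace $x$ by $W_\nu$ and begin a new phase. The new level is either the old level or a reported value.

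The scores at these successive stopping times form a bounded, non-negative supermartingale. By (i) and (ii), its conditional mean falls by at least $\zeta$ during each wait. The expected number of waits is therefore finite, and the procedure stops almost surely. On survival, the final score is at least $v_*$. $\square$

To check (i) and (ii), we change measure over the window of length $\Delta$ that begins at the stopping time. Let $\mathbf Q$ be the conditional measure under which $B_t+\theta t$ has Brownian increments in this window. The total variation distance between $\mathbf P$ and $\mathbf Q$ is at most $\theta\sqrt\Delta$, whatever the strategy. Until $W$ leaves $(0,w_s)$, it is a bounded $\mathbf Q$-martingale minus $\int b(W)\,dt$, and $b(W)$ is non-negative and bounded.

**Proposition 3.3.** *Let $\Delta\to0$ with $\limsup\sigma^2K^2\Delta\le T$, in which $T\in(0,\infty]$. Suppose that either*

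*(a) $v$ is bounded, positive, and Lipschitz on $[m,\infty)$, with $v\ge1$ on $[\bar m,\infty)$ for some $\bar m\in(m,w_s)$, and $H_Tv(x)\le x\kappa(x)v(x)-3\zeta$ on $[m,\bar m]$ for some $\zeta>0$; or*

*(b) $v$ is a $T$-supersolution on $[m,\infty)$.*

*Then*
$$\limsup\big(1-\phi^{\Delta,K}(w,m)\big)\le v(m)\,\frac{G_{\gamma(T)}(w,m)}{G_{\gamma(T)}(m,m)}.$$

*Proof.* (a) For $x\in[m,\bar m]$, put $f_x(z)=(v(xe^z)-v(x))/(e^z-1)$. These functions are uniformly bounded, and they are equicontinuous on compact subsets of $(0,\infty)$.

If $T<\infty$, take $T_1>T$ and set $J(x)=\sup_{\tau\le T_1}\mathbf E^\varepsilon f_x(R_\tau)$. We claim that
$$J(x)\le H_Tv(x)+\zeta\qquad\text{on }[m,\bar m] \tag{3.6}$$
when $T_1-T$ and $\varepsilon$ are small. Realize the diffusion started at $\varepsilon$ as $R$ after time $\tau_\varepsilon$. A rule for $J$ then becomes a stopping time $\tau$ with $0<\tau\le T_1+\tau_\varepsilon$. Replacing it by $\tau\wedge T'$, with $T'<T$, changes the expectation by at most
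$$\mathbf E\sup_{T'\le t\le T_1+\tau_\varepsilon}|f_x(R_t)-f_x(R_{T'})|.$$
This tends to zero uniformly in $x$ as $T'\uparrow T$, $T_1\downarrow T$, and $\varepsilon\downarrow0$. Also, $\tau\wedge T'$ is the limit of the rules $(\tau\wedge T')\vee t_0\in\mathcal T_T$. This proves (3.6).

If $T=\infty$, set $T_1=\infty$ and $J(x)=\sup_zf_x(z)$. The rules $(\tau_z\wedge T')\vee t_0$ show that (3.6) holds again.

Choose $T_1$, and then $\gamma'>\gamma(T_1)$, so that $\gamma'$ is close enough to $\gamma(T)$ to give
$$J(x)\le x\kappa_{\gamma'}(x)v(x)-\zeta\qquad\text{on }[m,\bar m] \tag{3.7}$$
for all small $\varepsilon$. We apply Lemma 3.2 with $\gamma'$, $l(x)=\alpha xe^{-\varepsilon}$, $h(x)=xe^\varepsilon$, and $v_*=1$. For small $\Delta$, we have $\sigma^2K^2\Delta\le T_1$.

Under $\mathbf Q$, the Dambis-Dubins-Schwarz theorem represents the fund, until it leaves $(0,w_s)$, as
$$W=W_{\rm start}\,X_a\exp\Big(-\int\frac{b(W)}W\,dt\Big),\qquad a=\int\frac{\sigma^2\pi^2}{W^2}\,dt\le T_1, \tag{3.8}$$
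with $X_0=1$. The exponential factor is at most $1$. Starting from $l(x)$, the $\mathbf P$-probability of reaching $\alpha x$ by the next report is therefore at most $p_\varepsilon(T_1)+\theta\sqrt\Delta$. On the other hand,
$$U(l(x),x)/U(\alpha x,x)=1-\varepsilon/\gamma'+O(\varepsilon^2).$$
By (3.1) and $\gamma'>\gamma(T_1)$, condition (i) holds with some positive margin if we take first $\varepsilon$ and then $\Delta$ small.

Starting from $h(x)$, we claim that
$$\mathbf E\,v(W_\nu)\le v(x)+(e^\varepsilon-1)J(x)+O(\sqrt\Delta), \tag{3.9}$$
uniformly in $x$ and in the strategy.

If $T=\infty$, this follows from $v(y)\le v(x)+J(x)(y-x)/x$ and $\mathbf E_{\mathbf Q}W_\nu=h(x)+O(\Delta)$.

If $T<\infty$, the exponential factor in (3.8) is $1-O(\Delta)$, and $h(x)X$ has not reached $x$ before the fund is stopped. The stopped clock is a stopping time in a filtration for which $\beta$ is a Brownian motion. Using such a filtration does not increase the value of a Markov optimal stopping problem. Hence (3.3) gives (3.9).

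Finally,
$$U(h(x),x)=v(x)+(e^\varepsilon-1)\,x\kappa_{\gamma'}(x)v(x)+O(\varepsilon^2).$$
By (3.7) and (3.9), condition (ii) holds with some positive margin. Apply Lemma 3.2, and let $\gamma'\downarrow\gamma(T)$.

(b) Fix $\zeta>0$. By Lemma 3.1(a), there is $\bar m\in(m,w_s)$ with $v\ge1-\zeta$ on $[\bar m,\infty)$. For $\eta>0$ with $\bar me^\eta<w_s$, set
$$v_\eta(x)=\zeta+\frac1\eta\int_0^\eta v(xe^u)\,du .$$
This function is Lipschitz, and it is at least $1$ on $[\bar m,\infty)$. The operator $H_T$ is sublinear, ignores constants, and commutes with dilations. Therefore, uniformly on $[m,\bar m]$ as $\eta\downarrow0$,
$$H_Tv_\eta(x)\le\frac1\eta\int_0^\eta xe^u\kappa(xe^u)v(xe^u)\,du= x\kappa(x)\big(v_\eta(x)-\zeta\big)+o(1).$$
Part (a) applies to $v_\eta$ for small $\eta$. Let $\eta\downarrow0$, using right-continuity, and then let $\zeta\downarrow0$. $\square$

We now construct strategies that attain this bound.

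**Proposition 3.4.** *Let $\Delta\to0$ along a sequence with $\sigma^2K^2\Delta\to T\in(0,\infty]$. There is a $T$-supersolution $v$ on $(0,\infty)$ such that, for every $(w,m)$,*
$$\liminf\big(1-\phi^{\Delta,K}(w,m)\big)\ge v(m)\,\frac{G_{\gamma(T)}(w,m)}{G_{\gamma(T)}(m,m)}.$$

*Proof.* Note that $K\to\infty$. Let $V^\Delta(y)=1-\phi^{\Delta,K}(y,y)$, which equals $1$ for $y\ge w_s$, and let $\underline v=\liminf V^\Delta$. Constants below are uniform over levels bounded away from $0$.

*Step 1: steering to a given report.* Suppose that, at a report, the fund has value $x\le y<w_s$ and its reported maximum is at most $y$. For $t\in(n\Delta,(n+1)\Delta]$, let $\ell(t)$ be the value from which holding cash leads to $y$ at time $(n+1)\Delta$. Then $y\le\ell\le y'<w_s$ with $y'=y+O(\Delta)$, and $\ell$ jumps only upward.

Follow the ratio rule until $W$ meets $\ell$ or falls to $\alpha y$. In the first case, hold cash until the next report. That report equals $y$, and the earlier ones lie in $(\alpha y,y]$. By Lemma 2.1 and the concavity of $s$, the second case has probability at most $(y'-x)/(y'-\alpha y)$. For $y=w_s$, follow the ratio rule forever; the same bound, with $y'=w_s$, applies to ever reaching $\alpha w_s$. Thus
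$$V^\Delta(x)\ge V^\Delta(y)-C(y-x+\Delta),\qquad x\le y.$$
It follows that $\underline v(x)-Cx$ is non-increasing. Define $v(x)=\underline v(x+)$. This function is right-continuous, is at most $\underline v$, and equals $1$ on $[w_s,\infty)$.

*Step 2: continuing from a new maximum.* Fix a finite grid of mesh $\eta$ with last point $w_s$. When the fund reports a new maximum $y_\Delta<w_s$, steer it to the next grid point. Then use a strategy that is within $\Delta$ of optimal for that point. If $y_\Delta\ge w_s$, hold cash.

If $y_\Delta\to y$, then Step 1 shows that the lower limit of the resulting survival probability is at least $\underline v(y+\eta)-C'\eta$. This tends to $v(y)$ as $\eta\downarrow0$. We may therefore credit a new maximum near $y$ with the value $v(y)$, provided that $\eta\downarrow0$ after $\Delta\to0$.

*Step 3: bursts.* Fix $T'<T$. A *burst* starts at a report and holds $\pi=KW$. If $K=\infty$, use instead a finite multiple $K$ with $K^2\Delta\to\infty$. Measure time from the start by $u=\sigma^2K^2t$, and let $\beta$ be the corresponding rescaling of $B$. By (2.1), $W/W_{\rm start}$ differs from $X_u=e^{\beta_u-u/2}$ by a term that tends to zero in probability, uniformly for $u\le T'$.

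We stop each burst by a rule for $X$ that is bounded by $T'$, and we then hold cash until the next report. For small $\Delta$, the burst ends before that report.

*Step 4: the inequality (3.4).* Fix $m<w_s$ and $\tau\in\mathcal T_T$, and take $T'\in(0,T)$ with $\tau\le T'$. For small $\varepsilon$, put $x_0=\alpha me^{2\varepsilon}$ and $x_1=me^\varepsilon$. Starting from $(m,m)$, follow the ratio rule in $(x_0,x_1)$. At either endpoint, hold cash until the next report, and then make a burst as follows.

* At $x_0$, stop when $X$ reaches $e^\varepsilon$, and resume the ratio rule after the next report. If this has not happened by time $T'$, count the outcome as failure.
* At $x_1$, regard $\log(x_1X/m)$ as the path of $R$ after $\tau_\varepsilon$, and simulate the earlier part of $R$ independently. Stop at the time corresponding to $\hat\tau=\tau\vee\tau_\varepsilon$, or earlier if $x_1X$ reaches $m$. If it reaches $m$, resume the ratio rule after the next report. If it stops above $x_1$, continue as in Step 2. Count any other outcome as failure.

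Until this procedure ends, the reported maximum is at most $x_1$ and the reports exceed $\alpha x_1$, except on events whose probability vanishes for any fixed number of bursts. As $\Delta\to0$, the outcomes of any fixed number of bursts converge in law. The limiting chain ends almost surely. Hence $\underline v(m)\ge U_\varepsilon(m)$, in which $U_\varepsilon$ is the value of that chain.

By Lemma 2.1, $U_\varepsilon$ is an affine function of $s$ on $[x_0,x_1]$. By (3.1) and (3.3), it satisfies
$$U_\varepsilon(x_0)=p_\varepsilon(T')\,U_\varepsilon(x_0e^\varepsilon), \tag{3.10}$$
$$U_\varepsilon(x_1)=U_\varepsilon(m)+(e^\varepsilon-1)\,\mathbf E\Big[\big(v(me^{R_{\hat\tau}})\mathbf 1_{\{R_{\hat\tau}>\varepsilon\}}-U_\varepsilon(m)\big)N_{\hat\tau}\Big]. \tag{3.11}$$
Equation (3.10) gives $U_\varepsilon(x_0)=\gamma(T')x_0U_\varepsilon'(x_0)(1+O(\varepsilon))$. Thus $U_\varepsilon$ is asymptotically proportional to $G_{\gamma(T')}(\cdot,m)$, and
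$$U_\varepsilon(x_1)=U_\varepsilon(m)\big[1+\varepsilon m\kappa_{\gamma(T')}(m)+o(\varepsilon)\big].$$
Substitute this in (3.11). Since $N_{\hat\tau}\le N_\tau$ and $\mathbf EN_\tau<\infty$, dominated convergence applies as $\varepsilon\downarrow0$. Then let $T'\uparrow T$ to obtain
$$\underline v(m)\ge\frac{\mathbf E[v(me^{R_\tau})N_\tau]}{m\kappa_{\gamma(T)}(m)+\mathbf EN_\tau}.$$
The right side is right-continuous in $m$. We may therefore replace $\underline v(m)$ by $v(m)$, which gives (3.4).

*Step 5: general initial values.* Starting from $w\le m$, use the ratio rule and the bursts at $x_0$ until $W$ meets the curve $\ell$ of Step 1 for $y=m$. By (3.10), the probability of doing so tends to $G_{\gamma(T)}(w,m)/G_{\gamma(T)}(m,m)$ as $\Delta\to0$, $\varepsilon\downarrow0$, and $T'\uparrow T$, in that order. Continue nearly optimally from the state $(m,m)$, and recall that $\underline v\ge v$. $\square$

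Together, the two propositions identify the limit.

**Theorem 3.5.** *Let Assumption 2.1 hold, let $0<\alpha m<w\le m<w_s$, and suppose that $K$ admits the ratio rule on $[\alpha m,w_s]$. If $\Delta\to0$ and $\sigma^2K^2\Delta\to T\in[0,\infty]$, then*
$$\phi^{\Delta,K}(w,m)\longrightarrow\phi_T(w,m):=1-v_T(m)\,\frac{g(w,m)+\gamma(T)\alpha m}{g(m,m)+\gamma(T)\alpha m}, \tag{3.12}$$
*in which $\gamma(T)$ is given by (3.2). The function $v_T$ has the following properties.*

*(a) $v_0=v_0^-$, so $\phi_0$ is the continuously monitored minimum $\phi$.*

*(b) For $T>0$, $v_T$ is the smallest $T$-supersolution, and $v^-_{\gamma(T)}\le v_T\le v^+_{\gamma(T)}$.*

*(c) $v_\infty=v_1^+$.*

*(d) For $T>0$, we have $v_T(m)=v^-_{\gamma(T)}(m)$ if and only if $\psi_{\gamma(T)}$ is non-increasing on $[m,w_s)$.*

*Moreover, $\phi_T(w,m)$ is strictly decreasing in $T$.*

*Proof.* Let $T>0$. Apply Proposition 3.3(b) to the supersolution constructed in Proposition 3.4. The upper and lower bounds agree, so the limit exists. Applying Proposition 3.3(b) to any other supersolution, with $w=m$, shows that the constructed one is the smallest. In particular, it does not depend on the sequence.

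Parts (b) and (c) now follow from Lemma 3.1(a) and (b). If $v_T(m)=v^-(m)$, then Lemma 3.1(a) forces $v_T=v^-$ on $[m,\infty)$. Part (d) therefore follows from Lemma 3.1(c).

Let $T=0$. A fund that survives continuous monitoring also survives discrete monitoring, so $\phi^{\Delta,K}\le\phi$ by Proposition 2.2. For the reverse bound, put $v=v_0^-+\zeta$, and choose $\bar m<w_s$ so that $v\ge1$ on $[\bar m,\infty)$. As $T_1\downarrow0$, uniformly on $[m,\bar m]$,
$$H_{T_1}v(x)\to xv'(x)=x\kappa_0(x)\big(v(x)-\zeta\big),\qquad\kappa_{\gamma(T_1)}\to\kappa_0 .$$
Thus Proposition 3.3(a) applies for all small $T_1$. Let $T_1\downarrow0$ and then $\zeta\downarrow0$.

It remains to prove strict monotonicity. The ratio in (3.12) is non-decreasing in $T$, so it suffices to consider $v_T(m)$. For $T>0$, we have $v_T(m)\ge v^-_{\gamma(T)}(m)>v_0(m)$.

Now let $0<T_1<T_2$. For some $\eta\in(0,1)$, we have $\kappa_{\gamma(T_2)}\le(1-\eta)\kappa_{\gamma(T_1)}$ on $[m,w_s)$. Put $\zeta=\eta\inf_{[m,\infty)}v_{T_2}>0$. Since $H_{T_1}\le H_{T_2}$, the function $(v_{T_2}-\zeta)/(1-\zeta)$ is a $T_1$-supersolution on $[m,\infty)$. Its value at $m$ is strictly less than $v_{T_2}(m)$, because $v_{T_2}(m)\le v^+_{\gamma(T_2)}(m)<1$. By Proposition 3.3(b), $v_{T_1}(m)<v_{T_2}(m)$. $\square$

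Passing to subsequences gives the answer to the question posed in the introduction.

**Corollary 3.6.** *Let $\Delta\to0$, with $c$, $w$, $m$, and $K$ as in Theorem 3.5. Then $\phi^{\Delta,K}(w,m)\to\phi(w,m)$ if and only if $K\sqrt\Delta\to0$.*

**Remark 3.1.** In the interior, $\phi_T$ solves the same differential equation as $\phi$. At the floor, the condition $\phi=1$ is replaced by
$$\phi_T-\gamma(T)\,\alpha m\,\partial_w\phi_T=1\qquad\text{as }w\downarrow\alpha m .$$
The bursts at the floor depend on both $\alpha$ and the reported maximum. When $T>0$, no family of strategies with leverage $o(\Delta^{-1/2})$ is asymptotically optimal. In particular, the ratio rule with any fixed cap is not.

**Remark 3.2.** The function $v^-$ is the value of raising the maximum in arbitrarily small steps, so part (d) says when large upward bets improve on this. If $c(w)/w$ is non-increasing and $T=\infty$, then (2.6) shows that they do not, and $\phi_\infty=1-u_1$. If $c(0)>0$ and $0<T<\infty$, then (2.5) gives $A_{\gamma(T)}(m)<0$ for small $m$, and they do. For a small fund with a constant payout, upward bets thus have value at every finite positive $T$, although they have none at $T=\infty$.

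**Example 3.1.** Let the payout be constant, and let $\delta=r$, as when $r=0.02$, $\mu=0.06$, and $\sigma=0.20$. Measure wealth in units of $w_s=c/r$. With $p=1-\alpha+\gamma\alpha$ and $q=(1-\alpha^2)/2+\gamma\alpha^2$,
$$\kappa_\gamma(m)=\frac{1-m}{m(p-qm)},\qquad v^-_\gamma(m)=m^{1/p}\Big(\frac{p-qm}{p-q}\Big)^{1/q-1/p}.$$
Take $\alpha=0.8$ and $w=m=1/2$. Under continuous monitoring, the minimum probability of drawdown is $1-v_0^-(1/2)\approx0.919$. For an unconstrained manager who reports arbitrarily often, it tends to $1-v_1^-(1/2)\approx0.351$.

## 4. The first correction when leverage is unconstrained

In the limit of Section 3, bets at the floor are fair. For positive $\Delta$, they are slightly favorable, because the manager can place the loss on the market outcomes with the highest state prices. The next theorem measures this advantage.

**Theorem 4.1.** *Let Assumption 2.1 hold, suppose that $c(w)/w$ is non-increasing, and let $0<\alpha m<w\le m<w_s$. As $\Delta\to0$,*
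$$\phi^{\Delta,\infty}(w,m)=1-u_1(w,m)-\big(D(w,m)+o(1)\big)\,\frac{\mu-r}{\sigma}\sqrt{\Delta\log(1/\Delta)},$$
*in which $D=\partial_\gamma u_\gamma|_{\gamma=1}$, that is,*
$$D(w,m)=u_1(w,m)\Big[\int_m^{w_s}\frac{\alpha x\,\kappa_1(x)}{G_1(x,x)}\,dx+\frac{\alpha m}{G_1(w,m)}-\frac{\alpha m}{G_1(m,m)}\Big]>0 .$$

*Proof.* Put $\varepsilon=\sqrt\Delta$ and $\eta=\theta\sqrt{\Delta\log(1/\Delta)}$, so that $\varepsilon=o(\eta)$. Fix $\zeta\in(0,1)$. It suffices to show that, for small $\Delta$,
$$u_{1+(1-\zeta)\eta}(w,m)\le1-\phi^{\Delta,\infty}(w,m)\le u_{1+(1+\zeta)\eta}(w,m)+O(\varepsilon). \tag{4.1}$$

We use the Neyman-Pearson lemma, as in quantile hedging (Kulldorff, 1993; Föllmer and Leukert, 1999). An event in a window of length $\Delta$ with $\mathbf Q$-probability $q$ has $\mathbf P$-probability at least $\Phi(\Phi^{-1}(q)-\theta\sqrt\Delta)$. Equality holds for the event that the increment of $B$ lies below a threshold. If $q=\varepsilon(1+O(\varepsilon))$, then $\Phi^{-1}(q)\sim-\sqrt{\log(1/\Delta)}$. Since $\Phi'(z)/\Phi(z)\sim|z|$ as $z\to-\infty$,
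$$\Phi\big(\Phi^{-1}(q)-\theta\sqrt\Delta\big)=\varepsilon\big(1-\eta+o(\eta)\big). \tag{4.2}$$

*Lower bound.* Put $\gamma=1+(1-\zeta)\eta$. Let $\bar M$ be the continuously monitored maximum, started at $m$, and let $C$ bound $b$ on $[0,w_s]$. Write $a=\alpha\bar M$, $x_0=a(1+\varepsilon)$, and $x_1=a(1+2\varepsilon)$.

Follow the ratio rule until $W=x_0$, and then hold cash until the next report. At that report, $W\ge x_0-C\Delta>a$. Let $E$ be the event that the increment of $B$ over the following period is below the threshold for which
$$x_1\mathbf Q(E^c)=x_0-2C\Delta .$$
During that period, hold the risky position that replicates the $\mathbf Q$-martingale $\Pi_t=x_1\mathbf Q(E^c\mid\mathcal F_t)$. The difference $W-\Pi$ starts in $[C\Delta,2C\Delta]$ and decreases at the rate $b(W)$. Hence $\Pi\le W\le\Pi+2C\Delta$ throughout, and $\bar M$ does not change. On $E^c$, the fund ends the period with at least $x_1$, and we resume the ratio rule. We count $E$ as failure. Drawdown can occur only after a failure.

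Here $\mathbf Q(E)=\varepsilon(1+O(\varepsilon))$, so $\mathbf P(E)$ is given by (4.2). Uniformly in $\bar M\in[m,w_s)$,
$$\frac{u_\gamma(x_0,\bar M)}{u_\gamma(x_1,\bar M)}=1-\frac\varepsilon\gamma\big(1+O(\varepsilon)\big)\le\mathbf P(E^c)$$
for small $\Delta$. Thus a bet does not lower the conditional mean of $u_\gamma(W,\bar M)$, with the value $0$ assigned on failure.

Between bets, $u_\gamma(W,\bar M)$ is a bounded martingale. Indeed, $u_\gamma$ is affine in $s(w)$, and its partial derivative in $m$ vanishes at $w=m$. Since $u_\gamma\le1$, the probability of never failing is at least $u_\gamma(w,m)$.

*Upper bound.* Put $\gamma=1+(1+\zeta)\eta$ and $v=(v_\gamma^-)^{1-C_0\varepsilon}$, with $C_0$ to be chosen. Apply Lemma 3.2 with an arbitrary $\bar m\in(m,w_s)$ and
$$l(x)=\alpha x(1-\varepsilon),\qquad h(x)=x+\varepsilon b(x),\qquad v_*=v(\bar m).$$
Since $c$ is non-decreasing, $b(x)\le r(w_s-x)$, so $h(x)<w_s$. All constants below are independent of $\bar m$.

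The fund is a non-negative $\mathbf Q$-supermartingale below $w_s$. Starting from $l(x)$, it therefore fails to reach $\alpha x$ by the next report with $\mathbf Q$-probability at least $\varepsilon$. By (4.2), the $\mathbf P$-probability of this failure is at least $\varepsilon(1-\eta+o(\eta))$. Also,
$$U(l(x),x)/U(\alpha x,x)=1-(\varepsilon/\gamma)(1+O(\varepsilon)).$$
Our choice of $\gamma$ gives condition (i) with a positive margin.

For (ii), note that (2.6) gives $-v''/v'\ge k/b$ on $[m,w_s)$, with $k>0$ independent of $\Delta$ and $C_0$. Let $L$ be a Lipschitz constant for $b$ on $[0,w_s]$. Then
$$\frac{v'(y)}{v'(x)}\le\Big(1+\frac{L(y-x)}{b(x)}\Big)^{-k/L},\qquad x\le y<w_s .$$
Let $Z=d\mathbf Q/d\mathbf P$ on the window. As a function of $y\ge x$, the difference $v'(y)-Zv'(x)$ is at most $v'(x)(1-Z)^+$. It is positive only when $y-x<b(x)(Z^{-L/k}-1)/L$. Integrating in $y$ gives
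$$v(W_\nu)\le v(x)+v'(x)Z(W_\nu-x)+\frac{v'(x)b(x)}L\,(1-Z)^+\big(Z^{-L/k}-1\big)^+ .$$
Now $\mathbf E[Z(W_\nu-x)]\le\varepsilon b(x)$. The product of the two positive parts has mean $O(\Delta)$, because $\log Z$ is normal with mean $-\delta\Delta$ and variance $\theta^2\Delta$. Since $v'=(1-C_0\varepsilon)\kappa_\gamma v$,
$$\mathbf E\,v(W_\nu)\le v(x)+(1-C_0\varepsilon)(1+C_1\varepsilon)\,\varepsilon b(x)\kappa_\gamma(x)v(x).$$

On $[x,h(x)]$, we have $b\ge(1-r\varepsilon)b(x)$, and hence $s'\ge(1-C_2\varepsilon)s'(x)$. It follows that
$$U(h(x),x)\ge v(x)+(1-C_2\varepsilon)\,\varepsilon b(x)\kappa_\gamma(x)v(x).$$
Taking $C_0=C_1+C_2+1$ gives (ii), with a margin that is positive on $[m,\bar m]$.

Lemma 3.2 now yields $1-\phi^{\Delta,\infty}(w,m)\le U(w,m)/v(\bar m)$. Let $\bar m\uparrow w_s$, and note that $U(w,m)=u_\gamma(w,m)+O(\varepsilon)$. This proves (4.1). $\square$

**Remark 4.1.** The lower bound gives an explicit strategy that is optimal up to $o(\sqrt{\Delta\log(1/\Delta)})$ under the hypotheses of Theorem 4.1. The manager follows the ratio rule and, just above the floor, writes a one-period digital put on the risky asset, backed by essentially the whole fund.

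**Remark 4.2.** We have not found a closed form for $v_T$ when $0<T<\infty$ and $\psi_{\gamma(T)}$ fails to be non-increasing. In that case, Theorem 3.5 gives a characterization and the explicit bounds in (2.3). We also do not treat an infinite safe level, or rates of convergence under a finite cap.

## References

Angoshtari, Bahman, Erhan Bayraktar, and Virginia R. Young (2016a), Optimal investment to minimize the probability of drawdown, *Stochastics*, 88(6): 946-958. arXiv:1506.00166.

Angoshtari, Bahman, Erhan Bayraktar, and Virginia R. Young (2016b), Minimizing the probability of lifetime drawdown under constant consumption, *Insurance: Mathematics and Economics*, 69: 210-223.

Barles, Guy and Panagiotis E. Souganidis (1991), Convergence of approximation schemes for fully nonlinear second order equations, *Asymptotic Analysis*, 4(3): 271-283.

Bäuerle, Nicole and Erhan Bayraktar (2014), A note on applications of stochastic ordering to control problems in insurance and finance, *Stochastics*, 86(2): 330-340.

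Broadie, Mark, Paul Glasserman, and Steven Kou (1997), A continuity correction for discrete barrier options, *Mathematical Finance*, 7(4): 325-349.

Chen, Xinfu, David Landriault, Bin Li, and Dongchen Li (2015), On minimizing drawdown risks of lifetime investments, *Insurance: Mathematics and Economics*, 65: 46-54.

Dubins, Lester E. and Leonard J. Savage (1965), *How to Gamble if You Must: Inequalities for Stochastic Processes*, New York: McGraw-Hill.

Dudziak, Kira and Hanspeter Schmidli (2025), Stochastic control of drawdowns via reinsurance under random inspection, arXiv:2504.03319.

Föllmer, Hans and Peter Leukert (1999), Quantile hedging, *Finance and Stochastics*, 3(3): 251-273.

Foster, Dean P. and H. Peyton Young (2010), Gaming performance fees by portfolio managers, *Quarterly Journal of Economics*, 125(4): 1435-1458.

Gobet, Emmanuel and Stéphane Menozzi (2010), Stopped diffusion processes: boundary corrections and overshoot, *Stochastic Processes and their Applications*, 120(2): 130-162.

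Goetzmann, William, Jonathan Ingersoll, Matthew Spiegel, and Ivo Welch (2007), Portfolio performance manipulation and manipulation-proof performance measures, *Review of Financial Studies*, 20(5): 1503-1546.

Hsieh, Chung-Han (2026), On control of drawdown: robust invariance and optimality, arXiv:2609.23272.

Krylov, Nicolai V. (2000), On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, *Probability Theory and Related Fields*, 117(1): 1-16.

Kulldorff, Martin (1993), Optimal control of favorable games with a time limit, *SIAM Journal on Control and Optimization*, 31(1): 52-69.

Lehoczky, John P. (1977), Formulas for stopped diffusion processes with stopping times based on the maximum, *Annals of Probability*, 5(4): 601-607.

Lo, Andrew W. (2001), Risk management for hedge funds: introduction and overview, *Financial Analysts Journal*, 57(6): 16-33.

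Pestien, Victor C. and William D. Sudderth (1985), Continuous-time red and black: how to control a diffusion to a goal, *Mathematics of Operations Research*, 10(4): 599-611.

Rogers, L. C. G. and Jim W. Pitman (1981), Markov functions, *Annals of Probability*, 9(4): 573-582.

Sekine, Jun and Marcus Wunsch (2026), Minimizing the time spent in critical benchmark-relative drawdown, arXiv:2607.11335.

Siegmund, David (1979), Corrected diffusion approximations in certain random walk problems, *Advances in Applied Probability*, 11(4): 701-719.
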